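# The Optimal Finite-Sum Complexity of Generalized Eigenproblems with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many component matrix-vector products are needed to find the top $k$ generalized eigenvectors of two symmetric matrices given as averages of $n$ components. The lower bound holds for all adaptive randomized algorithms in polynomial dimension. The bounds match simultaneously in $n$, $k$, the eigenvalue gap, the size of the $k$th eigenvalue, the condition number and the coherence of the components. The known doubly accelerated rate turns out to be optimal when $n$ is small and polynomially suboptimal when $n$ is large. As a special case, the factor $n^{3/4}$ in stochastic PCA is necessary even when every component is bounded. For canonical correlation analysis, we obtain an algorithm in which the condition number no longer multiplies any power of the sample size, and which runs in nearly linear time on sufficiently large samples.

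## 1 Introduction

Principal component analysis (PCA), Fisher discriminants and canonical correlation analysis (CCA) all lead to a problem of the form
$$
Aw=\lambda Bw,\qquad A=\frac1n\sum_{i=1}^nA_i,\qquad B=\frac1n\sum_{i=1}^nB_i\succ0. \tag{1}
$$
Each symmetric pair $(A_i,B_i)$ comes from one sample or one mini-batch. Scalable methods touch the data through *queries*: they choose an index $i$ and a vector $v\in\mathbb R^d$, and compute $A_iv$ and $B_iv$.

Let $\Delta$ be the relative gap after the $k$th eigenvalue and let $\tilde\kappa=\max_i\|B_i\|/\lambda_{\min}(B)$. The method NAPI of Mai and Johansson [14] runs an accelerated stochastic solver inside an accelerated power iteration. Its stated cost, like that of LazyCCA [4], is $\tilde O(k(n+\sqrt{n\tilde\kappa})/\sqrt\Delta)$ queries. Each of the two loops is optimal on its own. We ask what the best possible cost of the whole problem is.

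The answer involves two more parameters: a lower bound $\rho$ on $|\lambda_k|$, and a *coherence* $\tau$ such that $B_i\preceq\tau B$ for all $i$. The value $\tau=\min\{n,\tilde\kappa\}$ is always admissible. Under the normalization $-B_i\preceq A_i\preceq B_i$, which is automatic in CCA, we show that the complexity is $\tilde\Theta(kQ)$, where
$$
Q=n+Q_1+Q_2,\qquad Q_1=\sqrt{\frac{\tau\tilde\kappa}{\Delta}},\qquad Q_2=\frac1{\sqrt\Delta}\min\Big\{n,\ \frac{n^{3/4}\tau^{1/4}}{\sqrt\rho}\Big\}. \tag{2}
$$

### 1.1 Related Work

#### 1.1.1 Stochastic optimization for PCA and CCA

Garber et al. [9] combined shift-and-invert with variance reduction and obtained a running time for PCA that scales as $n^{3/4}/\sqrt\Delta$. For CCA, the inexact power method of [10] was followed by shift-and-invert (SI) [20], LazyCCA [4] and NAPI [14]; see Table 1. Our outer loop comes from this line of work. The search for a shift follows [9, 20], and the analysis of deflation by rising thresholds follows [3]. Our improvement lies in how the shifted systems are solved.

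**Table 1.** Running time for top-$k$ CCA, divided by $dk$. Logarithms and orthogonalization costs are omitted. The effective dimension satisfies $\bar d=O(\min\{d,n,\tilde\kappa\})$.

| Algorithm | Time$/(dk)$ |
|---|---|
| CCALin [10] | $(n+\sqrt{n\tilde\kappa})/\Delta$ |
| NAPI [14], LazyCCA [4] | $(n+\sqrt{n\tilde\kappa})/\sqrt\Delta$ |
| SI [20] ($k=1$), LazyCCA [4] | $n+n^{3/4}\tilde\kappa^{1/2}/\sqrt{\rho\Delta}$ |
| **Theorem 3** | $n+\big(\sqrt{\bar d\tilde\kappa}+\min\{n,\ n^{3/4}\bar d^{1/4}/\sqrt\rho\}\big)/\sqrt\Delta$ |

#### 1.1.2 Noisy acceleration and preconditioning

Momentum recurrences have been analyzed under deterministic errors [11, 14, 2] and under mini-batch noise [22]. We need a version that allows both. Preconditioning a problem by a regularized copy of itself is the idea behind [8]. Agarwal et al. [1] used leverage scores to separate the sample size from the condition number in regression.

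#### 1.1.3 Lower bounds

For a single matrix, Simchowitz, El Alaoui and Recht [17] proved that $\Omega(k\log d/\sqrt\Delta)$ products are necessary. They used a spiked random matrix and a determinant potential, and we borrow both ideas. The use of Wishart Schur complements against adaptive queries comes from [6].

For finite sums, the randomized lower bound of [21] uses nonquadratic functions. The $n^{3/4}$ bound of [23] concerns span algorithms and components that are smooth only on average. The recent bound of [24] allows unrestricted algorithms, but it concerns local minima of nonquadratic sums. These results do not give (2). The difficulty is that an algorithm can use each answer at once, so a sweep through the components could be worth far more than one product with their average. Lemma 4 rules this out for every adaptive order of queries.

### 1.2 Contributions

- We give an algorithm that uses $\tilde O(kQ)$ queries (Theorem 1).
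- We prove that every randomized algorithm needs $\Omega(kQ)$ queries (Theorem 2). No assumption is made on its memory, its arithmetic or the form of its iterates.
- We derive a running time for CCA that is, up to logarithms, never worse than the bounds in Table 1, and is polynomially better for large samples (Theorem 3).

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|x\|_B^2=x^\top Bx$. The Euclidean projector onto a subspace $V$ is $\Pi_V$. The largest principal angle between two subspaces is $\theta(\cdot,\cdot)$, measured in the $B$-inner product unless stated otherwise. The Wishart law $\mathcal W(r,\Sigma)$ is that of $\sum_{j\le r}x_jx_j^\top$ with independent $x_j\sim\mathcal N(0,\Sigma)$. The letters $c,C$ denote positive absolute constants. The symbol $\tilde O$ hides factors polylogarithmic in $n,d,\tilde\kappa,1/\rho,1/\Delta$ and the inverse accuracy.

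### 1.4 Preliminaries

We use four standard facts.

**(F1) Matrix Chernoff bound [19].** Suppose $0\preceq B_i\preceq\tau B$. The average $\hat B$ of $\lceil C\tau\log(d/p)\rceil$ uniformly drawn components satisfies $\frac12B\preceq\hat B\preceq\frac32B$ with probability at least $1-p$.

**(F2) SVRG [12].** Suppose the average of $n_0$ convex $L$-smooth functions is $\mu$-strongly convex. Then $O((n_0+L/\mu)\log(1/\delta))$ component gradients reduce the expected suboptimality by a factor $\delta^2$.

**(F3) Gaussian matrices [7].** Let $Z$ be a standard Gaussian $r\times d$ matrix. Each of the bounds $\|Z\|\le\sqrt r+\sqrt d+t$ and (for $r\ge d$) $\sigma_{\min}(Z)\ge\sqrt r-\sqrt d-t$ fails with probability at most $e^{-t^2/2}$.

**(F4) Bartlett decomposition [15].** Let $Y\sim\mathcal W(r,\Sigma)$ with $r\ge1$, and let $s^2=v^\top\Sigma v>0$. Put $\Sigma^+=\Sigma-\Sigma vv^\top\Sigma/s^2$ and $h=Yv/\sqrt{v^\top Yv}$. Then
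$$
h=\chi\,\Sigma v/s+g,\qquad Y=hh^\top+Y^+,
$$
where $\chi^2\sim\chi^2_r$, $g\sim\mathcal N(0,\Sigma^+)$ and $Y^+\sim\mathcal W(r-1,\Sigma^+)$ are independent.

## 2 Momentum, Least Squares Solvers and Finite Sums

### 2.1 How much sampling noise can momentum absorb?

A *$\delta$-solver* for $G\succ0$ is a randomized procedure that, given $r$, returns $z$ with
$$\mathbb E\|z-G^{-1}r\|_G^2\le\delta^2\|G^{-1}r\|_G^2.$$
All our solvers are built from the heavy-ball recursion
$$
z_{t+1}=z_t+q^2(z_t-z_{t-1})+\mathrm{Solve}_R(r-\hat G_tz_t),\qquad z_{-1}=z_0=0. \tag{3}
$$
Here $R$ is a preconditioner and the $\hat G_t$ are independent estimates of $G$. Unbiased errors add in quadrature, so they may be much larger than the errors of the inner solver.

**Lemma 1.** *Let $K\ge2$ and $K^{-2}R\preceq G\preceq R$. Let $\hat G$ be a random matrix with $\mathbb E\hat G=G$ and*
$$\mathbb E\|(\hat G-G)z\|^2_{R^{-1}}\le10^{-3}K^{-3}\|z\|_R^2\quad\text{for all }z.$$
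*Then there is a $\delta$-solver for $G$ with $O(\log(K/\delta))$ stages. Each stage uses one product with $G$, $O(K)$ products with independent copies of $\hat G$, and $O(K)$ calls to a $10^{-3}K^{-2}$-solver for $R$.*

*Proof.* See Appendix A.1.

### 2.2 The finite-sum top-$k$ problem

**Definition 1.** Let $1\le\tau\le\min\{n,\tilde\kappa\}$ and $k<d$. An instance of (1) is *admissible* if
$$
-B_i\preceq A_i\preceq B_i,\qquad B_i\preceq\tau B,\qquad B_i\preceq\tilde\kappa I,\qquad B\succeq I,
$$
and its eigenvalues, ordered by magnitude, satisfy $|\lambda_k|\ge\rho$ and $|\lambda_{k+1}|\le(1-\Delta)|\lambda_k|$. An *$\epsilon$-solution* is a $k$-dimensional subspace $W$ with $\sin\theta(W,U_*)\le\epsilon$, where $U_*$ is the span of the top $k$ generalized eigenvectors.

The condition $B\succeq I$ only fixes the scale. Algorithms are given the parameters.

## 3 Computing the Top-$k$ Generalized Eigenvectors

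### 3.1 Description of the algorithm

The operator $M=B^{-1}A$ is self-adjoint in the $B$-inner product and has norm at most one. Algorithm 1 finds one vector at a time by inverse iteration on a deflation of $M^2$. The integer $J$ is logarithmic in the parameters and is fixed in Appendix B.

> **Algorithm 1**
>
> 1. Draw $\hat B$ as in (F1), keeping only the sampled indices. Let $W$ be empty.
> 2. Repeat $k$ times:
>    - (a) Set $\Pi=I-WW^\top B$, $S=\Pi M^2\Pi$ and $\sigma^2=2$.
>    - (b) Draw a standard Gaussian vector and normalize it in the $B$-norm. Apply $(\sigma^2I-S)^{-1}$ to it $J$ times, using Lemma 2, to obtain $\tilde v$. Set $\hat\omega=\frac23\|\tilde v\|_B^{-1/J}$.
>    - (c) If $\hat\omega>\Delta\sigma^2/16$, decrease $\sigma^2$ by $\hat\omega/2$ and return to (b).
>    - (d) Append the column $\Pi\tilde v/\|\Pi\tilde v\|_B$ to $W$.
> 3. Return $W$.

### 3.2 Solving the shifted systems

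Define
$$
H(\sigma)=\begin{bmatrix}\sigma B&-A\Pi\\-\Pi^\top A&\sigma B\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B&0\\0&B\end{bmatrix}.
$$
Since $\Pi^\top B=B\Pi$, the solution $(y,z)$ of $H(\sigma)(y,z)=(0,Bv)$ satisfies
$$
y=M\Pi z/\sigma,\qquad z=\sigma(\sigma^2I-S)^{-1}v. \tag{4}
$$

NAPI makes about $\Delta^{-1/2}$ momentum steps, and each of them reads all the data. Our solver makes the same number of steps, up to logarithms. However, a typical step reads only a mini-batch and solves only with $\hat B$.

**Lemma 2.** *Suppose $\frac12B\preceq\hat B\preceq\frac32B$, $\rho\le\sigma\le\sqrt2$, and $\sigma^2-\lambda_{\max}(S)\ge\Delta\sigma^2/32$. Given $W$ and $BW$, there is a $\delta$-solver for $H(\sigma)$ that uses $\tilde O(Q)$ queries and $\tilde O(dQ+dk/\sqrt\Delta)$ further operations.*

*Proof.* See Appendix A.2.

### 3.3 Convergence argument

**Theorem 1.** *On every admissible instance, Algorithm 1 returns an $\epsilon$-solution with probability at least $0.9$. It uses $\tilde O(kQ)$ queries and $\tilde O(dkQ+dk^2/\sqrt\Delta)$ further operations.*

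*Proof.* See Appendix B.

## 4 A Matching Lower Bound

### 4.1 Description of the hard instance

Let $U\in\mathbb R^{d\times k}$ be a uniformly random orthonormal frame. Given $U$, draw $N\ge2$ independent mini-batch covariances
$$
D_j\sim\frac1m\mathcal W(m,\Sigma),\qquad \Sigma=I-\beta UU^\top,\qquad D=\frac1N\sum_{j=1}^ND_j.
$$
Put $\psi=\sqrt{d/(Nm)}$, $\ell=1+\alpha$ and $\beta=\ell\psi$. The spike is thus just above the threshold $\beta=\psi$ at which outlying eigenvalues appear [5]. For a large absolute constant $C_0$, we assume
$$
0<\alpha\le\frac1{100},\qquad\frac1d\le\psi<\frac1\ell,\qquad\frac dN\ge\Big(\frac{k\log d}\alpha\Big)^{C_0}. \tag{5}
$$

**Lemma 3.** *With probability at least $0.9$, the following hold.*

1. *$\|D_j\|\le8+2d/m$ for all $j$, and $\|D-I\|\le4\psi$.*
2. *Every unit vector $w\perp U$ has $w^\top Dw\ge y_+:=(1-\psi)^2-\psi\alpha^2/8$.*
3. *$D$ has $k$ eigenvalues at most $y_-:=(1-\psi)^2-\psi\alpha^2/2$, and its other eigenvalues are at least $y_+$.*

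*Proof.* See Appendix A.3.

### 4.2 Why no order of queries helps

We measure what a subspace $E$ reveals about $U$ by the matrices
$$
\Gamma(E)=U^\top\Pi_EU,\qquad\Omega(E)=(I-\Gamma(E))^{-1}-I.
$$
The eigenvalues of $\Omega(E)$ are the squared cotangents of the Euclidean principal angles between $U$ and $E$.

We will show that all the queries to one batch contribute at most a $(1+O(\alpha))/N$ share of $\Omega$. The shares sum to only slightly more than one. The next lemma, which is deterministic, shows that this forces slow growth.

**Lemma 4.** *Let $N\ge2$, $0<\delta\le1/10$ and $\zeta>0$. Let the $k\times k$ matrices $\Xi_1,\dots,\Xi_N$ start at $(\zeta/N)I$, and let $\Xi$ be their sum. In each of $T$ steps, one of them is increased by a positive semidefinite matrix of rank at most one. Suppose that $\Xi_j\preceq\frac{1+\delta}N\Xi$ for all $j$ after every step. Then at the end*
$$\log\det(\Xi/\zeta)\le\delta(k+10T/N).$$

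*Proof.* See Appendix A.4.

**Lemma 5.** *Let a randomized algorithm compute $T\le kN\alpha^{-1}\log(d/N)$ adaptively chosen products $D_jv$. Let $E$ be the span of all its query vectors and answers. With probability at least $0.9$,*
$$\log\det\big(I+\sqrt{d/N}\;\Omega(E)\big)\le8\alpha(k+10T/N).$$

*Proof.* See Appendix A.5.

### 4.3 The lower bound

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $n\ge2$, $1\le\tau\le\min\{n,\tilde\kappa\}$, $\rho\le1/2$, $\Delta\le1/100$, and*
$$
\frac dn\ge\Big(\frac{k\tilde\kappa\log d}{\tau\Delta}\Big)^{C_0}.
$$
*Suppose a randomized algorithm makes at most $T$ queries and, on every admissible instance, returns an $\epsilon$-solution with probability at least $2/3$.*

1. *If $Q\ge C_0n$ and $\epsilon\le1/2$, then $T\ge c\,kQ\log(d/n)$.*
2. *If $\epsilon\le d^{-2}$, then $T\ge c\,kQ$, with no condition on $Q$.*

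*Proof.* See Appendix C.

Taking $\tau=\min\{n,\tilde\kappa\}$ removes the coherence assumption.

**Corollary 1.** *In the range of Theorem 2, with $\epsilon=d^{-2}$ and no assumption on coherence, the query complexity is*
$$
\tilde\Theta\Big(kn+\frac k{\sqrt\Delta}\Big(\sqrt{n\tilde\kappa}+\min\Big\{n,\frac{n^{3/4}\tilde\kappa^{1/4}}{\sqrt\rho}\Big\}\Big)\Big).
$$
*For the ordinary eigenproblem with $B_i=I$, $\|A_i\|\le1$ and $\rho=1/2$, it is $\tilde\Theta(kn+kn^{3/4}/\sqrt\Delta)$.*

**Remark 1.** The doubly accelerated rate of [4, 14] is therefore optimal when $n\le\tilde\kappa/\rho^2$. For larger $n$ it is too large by a factor $\min\{\Delta^{-1/2},(n\rho^2/\tilde\kappa)^{1/4}\}$, up to logarithms.

## 5 Application to CCA

Consider samples $(x_i,y_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$ and regularization parameters $\gamma_1,\gamma_2\ge0$. Set
$$
A_i=\begin{bmatrix}0&x_iy_i^\top\\y_ix_i^\top&0\end{bmatrix},\qquad B_i=\begin{bmatrix}x_ix_i^\top+\gamma_1I&0\\0&y_iy_i^\top+\gamma_2I\end{bmatrix}.
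$$
Then $-B_i\preceq A_i\preceq B_i$ and $B=\mathrm{diag}(\Sigma_{11},\Sigma_{22})$. The nonzero eigenvalues are $\pm\rho_j$, where $\rho_1\ge\rho_2\ge\dots$ are the canonical correlations. The top $2k$ eigenvectors span the direct sum of the two top-$k$ canonical subspaces.

Scale the two views so that $B\succeq I$, and let $\tilde\kappa\ge\max_i\|B_i\|$. Define the leverage scores and the effective dimension by
$$
l_i=x_i^\top\Sigma_{11}^{-1}x_i+y_i^\top\Sigma_{22}^{-1}y_i,\qquad\bar d=1+\frac1n\sum_il_i\le1+\min\{d,2n,2\tilde\kappa\}.
$$
Splitting samples of high leverage into several copies reduces the coherence to $O(\bar d)$. This gives the following result, which needs no coherence assumption.

**Theorem 3.** *Suppose $\rho_k\ge\rho$ and $\rho_{k+1}\le(1-\Delta)\rho_k$. With probability at least $2/3$, both top-$k$ canonical subspaces can be computed to accuracy $\sin\theta\le\epsilon$ in*
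$$
\tilde O\Big(ndk+\frac{dk}{\sqrt\Delta}\Big(k+\sqrt{\bar d\tilde\kappa}+\min\Big\{n,\frac{n^{3/4}\bar d^{1/4}}{\sqrt\rho}\Big\}\Big)\Big)
$$
*arithmetic operations.*

*Proof.* See Appendix D.

**Corollary 2.** *If $n\ge\bar d/(\rho\Delta)^2$ and $n\ge(k+\sqrt{\bar d\tilde\kappa})/\sqrt\Delta$, the running time is $\tilde O(ndk)$.*

For example, take $k=1$, $n=\tilde\kappa=d^2$, $\rho=1/2$ and $\Delta=d^{-1/2}$. Theorem 3 gives $\tilde O(d^3)$, which is the size of the input. The best earlier entry in Table 1 gives $d^{3.25}$.

**Remark 2.** Theorem 2 also holds for CCA with mini-batch components. For an admissible instance, $\left[\begin{smallmatrix}B_i&A_i\\A_i&B_i\end{smallmatrix}\right]$ is positive semidefinite, so it is the joint covariance of a batch of paired samples. The resulting canonical correlations are the $|\lambda_j|$, and both canonical subspaces equal $U_*$.

Batches are needed here. A component formed from a single sample is revealed by $O(1)$ queries, so no query bound above $O(n)$ can hold in that case. Theorem 2 is a lower bound on component products, and we do not claim one on unrestricted running time.

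## 6 Conclusion

We have determined the query complexity of finite-sum generalized eigenproblems up to logarithmic factors. The upper bound moves most momentum steps from the full data set to mini-batches, and it gives a faster algorithm for CCA. The lower bound shows that, near the spike threshold, a sweep through the components is worth only a constant number of full products, whatever its order. The exact logarithmic factors remain open, as does a lower bound for memory-limited algorithms that read individual samples.

## References

[1] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.

[2] P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

[3] Z. Allen-Zhu, Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. *NeurIPS*, 2016.

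[4] Z. Allen-Zhu, Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. *ICML*, 2017.

[5] J. Baik, J. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.*, 2006.

[6] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[7] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[8] R. Frostig, R. Ge, S. Kakade, A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

[9] D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.

[10] R. Ge, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. *ICML*, 2016.

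[11] G. Golub, M. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. *Numer. Math.*, 1988.

[12] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[13] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

[14] V. V. Mai, M. Johansson. Noisy accelerated power method for eigenproblems with applications. arXiv:1903.08742, 2019.

[15] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] J. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 1985.

[17] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[18] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

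[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] W. Wang, J. Wang, D. Garber, N. Srebro. Efficient globally convergent stochastic optimization for canonical correlation analysis. *NeurIPS*, 2016.

[21] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[22] P. Xu, B. He, C. De Sa, I. Mitliagkas, C. Ré. Accelerated stochastic power iteration. *AISTATS*, 2018.

[23] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[24] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## Appendix A: Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 1

Run (3) with $q=1-1/K$. Let $z_*=G^{-1}r$, scaled so that $\|z_*\|_R=1$. The error $x_t=z_t-z_*$ satisfies
$$
x_{t+1}=\big((1+q^2)I-R^{-1}G\big)x_t-q^2x_{t-1}+\xi_t+e_t.
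$$
Here $\xi_t=R^{-1}(G-\hat G_t)z_t$ is a martingale difference and $e_t$ is the error of the inner solver.

The matrix in parentheses is self-adjoint in the $R$-inner product, with spectrum in $[q^2,2q]$. Write its eigenvalues as $2q\cos\vartheta$ with $\vartheta\in[0,\pi/2]$. Let $\mathsf U_t$ be the operator with the same eigenvectors and eigenvalues $\sin((t+1)\vartheta)/\sin\vartheta$. Then
$$
x_t=q^t(\mathsf U_t-q\mathsf U_{t-1})x_0+\sum_{j=0}^{t-1}q^j\mathsf U_j(\xi_{t-1-j}+e_{t-1-j}).
$$
The operator $\mathsf U_j$ has norm at most $j+1$. The eigenvalues of $\mathsf U_t-\mathsf U_{t-1}$ are $\cos((t+\frac12)\vartheta)/\cos(\vartheta/2)$, so its norm is at most $\sqrt2$. The first term therefore has $R$-norm at most $(\sqrt2+t/K)e^{-t/K}\le\sqrt2$.

Write $[x]=(\mathbb E\|x\|_R^2)^{1/2}$, and assume inductively that $[x_s]\le2$ for $s<t$. Then $[z_s]\le3$, so $[\xi_s]^2\le9\cdot10^{-3}K^{-3}$. The exact inner solution is $-R^{-1}Gx_s+\xi_s$, so $[e_s]\le3\cdot10^{-3}K^{-2}$.

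The martingale terms are orthogonal in $L^2$. Also $\sum_j(j+1)^2q^{2j}\le2K^3$ and $\sum_j(j+1)q^j=K^2$. Hence
$$
[x_t]\le(\sqrt2+t/K)e^{-t/K}+0.14.
$$
This closes the induction and gives $[x_t]\le1/2$ at $t=\lceil3K\rceil$. Restarting on the exact residual halves the error in each stage. The $R$-norm and the $G$-norm differ by a factor of at most $K$, so $O(\log(K/\delta))$ stages suffice. ∎

### A.2 Proof of Lemma 2

We apply Lemma 1 three times.

*Inner level.* The matrix $\hat B$ has $n_0=\tilde O(\tau)$ components. The matrix $R=\hat B+(\tilde\kappa/n_0)I$ has components of norm at most $2\tilde\kappa$ and smallest eigenvalue at least $\tilde\kappa/n_0$. By (F2), it has a solver that uses $\tilde O(n_0)$ queries.

Since $\hat B\preceq R\preceq(1+2\tilde\kappa/n_0)\hat B$, Lemma 1 with exact products gives a solver for $\hat B$. Its cost is $\tilde O(n_0+\sqrt{n_0\tilde\kappa})=\tilde O(\sqrt{\tau\tilde\kappa})$.

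*Middle level.* Let $\nu=\lambda_{\max}(S)^{1/2}$, which is the norm of $M\Pi$ in the $B$-inner product. Then
$$
(\sigma-\nu)\mathcal B\preceq H(\sigma)\preceq(\sigma+\nu)\mathcal B,\qquad\sigma-\nu\ge\Delta\sigma/64.
$$
Set
$$
\gamma=\max\Big\{\Delta,\ \min\Big\{1,\frac{\sqrt{\tau/n}}\rho\Big\}\Big\},\qquad G=H((1+\gamma)\sigma),\qquad R=6\sigma\,\mathrm{diag}(\hat B,\hat B).
$$
Then $\gamma\sigma\mathcal B\preceq G\preceq3\sigma\mathcal B\preceq R\preceq9\sigma\mathcal B$, so we may take $K=3/\sqrt\gamma$.

Since $-B_i\preceq A_i\preceq B_i$, we can write $A_i=B_i^{1/2}T_iB_i^{1/2}$ with $\|T_i\|\le1$. Hence $\|A_iz\|^2_{B^{-1}}\le\tau\,z^\top B_iz$, and the same bound holds for $B_iz$.

Let $G_i$ be $G$ with $(A,B)$ replaced by $(A_i,B_i)$ and $\Pi$ unchanged. The map $\Pi$ is a contraction in the $B$-norm, and $\Pi^\top$ is a contraction in the $B^{-1}$-norm. As $(1+\gamma)\sigma\le3$, we obtain
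$$
\frac1n\sum_i\|G_iz\|^2_{\mathcal B^{-1}}\le16\tau\|z\|_{\mathcal B}^2.
$$
The average $\hat G$ of $b$ random components therefore satisfies
$$\mathbb E\|(\hat G-G)z\|^2_{R^{-1}}\le\frac{2\tau}{\rho^2b}\|z\|_R^2.$$
So Lemma 1 applies with $b=O(\tau K^3/\rho^2)$.

If $\gamma\ge\sqrt{\tau/n}/\rho$, a stage reads $O(Kb)=O(\tau/(\gamma\rho)^2)=O(n)$ components. Otherwise $\gamma=1$ and $K=3$, and we use exact products at cost $O(n)$ per stage. In both cases, the solver for $G$ costs $\tilde O(n+\sqrt{\tau\tilde\kappa/\gamma})$ queries.

*Outer level.* We have $H(\sigma)\preceq G\preceq(1+64\gamma/\Delta)H(\sigma)$. Apply Lemma 1 to $H(\sigma)$ with exact products, preconditioner $G$ and $K=9\sqrt{\gamma/\Delta}$. The total number of queries is
$$
\tilde O\big(n\sqrt{\gamma/\Delta}+\sqrt{\tau\tilde\kappa/\Delta}\big)=\tilde O(Q).
$$
Each query comes with $O(d)$ operations. The maps $\Pi$ and $\Pi^\top$ cost $O(dk)$ and are applied once per full product or mini-batch. There are $\tilde O(\Delta^{-1/2})$ of these. ∎

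### A.3 Proof of Lemma 3

Put $\bar m=Nm=d/\psi^2$, and write $D=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/\bar m$ with $Z$ standard Gaussian.

By (F3), $\|D_j\|\le(2+\sqrt{d/m})^2\le 8+2d/m$ for all $j$, except with probability $Ne^{-m/2}$. This is small because $m\ge d/N$. Except with probability $2e^{-8}$, the singular values of $Z/\sqrt{\bar m}$ lie within $\psi(1+4/\sqrt d)$ of $1$. Since $(1-\ell\psi)I\preceq\Sigma\preceq I$ and $\Sigma$ is the identity on $U^\perp$, items 1 and 2 follow.

By item 2 and the Courant–Fischer theorem, it remains to find a $k$-dimensional space on which the Rayleigh quotient of $D$ is at most $y_-$. We use the block form of the bidiagonal reduction in [16].

Run $L=\lceil4\alpha^{-1}\log d\rceil$ steps of block Golub–Kahan bidiagonalization of $Z$ from $U_1=U$, normalizing by polar decompositions. This produces mutually orthogonal $k$-frames $U_1,\dots,U_L$ and mutually orthogonal $k$-frames $F_1,\dots,F_L$ with
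$$
ZU_1=F_1R_1,\qquad ZU_{j+1}=F_jS_j+F_{j+1}R_{j+1}.
$$
Each step exposes a fresh Gaussian block. The positive definite factors therefore satisfy $R_j^2\sim\mathcal W(\bar m-(j-1)k,I_k)$ and $S_j^2\sim\mathcal W(d-jk,I_k)$. Hence
$$\mathbb E\|R_j^2/\bar m-I\|_F^2\le3k^2/\bar m,\qquad\mathbb E\|S_j^2/d-I\|_F^2\le3k^2/d.$$
By Markov's inequality, except with probability $6Lk^2/\sqrt d$, for all $j$,
$$
\|R_j/\sqrt{\bar m}-I\|\le\psi d^{-1/4},\qquad\|S_j/\sqrt{\bar m}-\psi I\|\le\psi d^{-1/4}.
$$

For a unit vector $x\in\mathbb R^k$, take
$$w=U_1x+\sqrt{1-\beta}\sum_{j=2}^L(-1/\ell)^{j-1}U_jx.$$
With the convention $S_L=0$,
$$
Z\Sigma^{1/2}w=\sqrt{1-\beta}\sum_{j=1}^L(-1/\ell)^{j-1}F_j(R_j-S_j/\ell)x.
$$
We sum the geometric series, using $\ell^{-2(L-1)}\le d^{-4}$ and $\ell^2-\beta=\ell^2(1-\psi/\ell)$. This gives
$$
w^\top Dw=\frac{(1-\beta)(1-\psi/\ell)^2\ell^2}{\ell^2-1}+O\Big(\frac{\psi d^{-1/4}}\alpha\Big),\qquad|w|^2=\frac{(1-\psi/\ell)\ell^2}{\ell^2-1}+O\Big(\frac{d^{-4}}\alpha\Big).
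$$
Since $|w|\ge1$, the Rayleigh quotient is within $O(\psi d^{-1/4}/\alpha)$ of
$$
(1-\ell\psi)(1-\psi/\ell)=(1-\psi)^2-\psi\alpha^2/\ell.
$$
By (5), it is at most $y_-$, and the failure probabilities sum to less than $0.1$. ∎

### A.4 Proof of Lemma 4

Put $p=(1+\delta)/N$ and $Y_j=p\Xi-\Xi_j\succeq0$, so that $\sum_jY_j=\delta\Xi$. Consider the potential
$$
\Psi=\sum_j\operatorname{tr}\big[(\Xi^{-1}Y_j)^2\big].
$$
It is nonnegative, starts at $k\delta^2/N$, and is invariant under a common congruence of all the matrices.

To analyze one step, choose coordinates in which $\Xi=I$ before the step. Let the step add $\eta ee^\top$ to $\Xi_i$, where $|e|=1$. Then $\log\det\Xi$ grows by at most $\eta$, and
$$Y_j^+=Y_j+(p-\mathbf 1_{j=i})\,\eta ee^\top.$$
The condition $Y_i^+\succeq0$ gives $e^\top Y_ie\ge(1-p)\eta$. Since $\Xi^+\succeq I$,
$$
\begin{aligned}
\Psi^+\le\sum_j\|Y_j^+\|_F^2&=\Psi+2\eta\big(p\delta-e^\top Y_ie\big)+\eta^2(Np^2-2p+1)\\
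&\le\Psi+2p\delta\eta-(1-Np^2)\eta^2.
\end{aligned}
$$

Let $\Theta$ be the sum of the $\eta$'s over all steps. We have $1-Np^2\ge1/3$ and $p\le1.1/N$. Summing over the steps and applying Cauchy–Schwarz gives
$$
\frac{\Theta^2}{3T}\le\frac{k\delta^2+2.2\,\delta\Theta}N.
$$
Thus either $\Theta\le k\delta$ or $\Theta\le10\delta T/N$. ∎

### A.5 Proof of Lemma 5

Fix the random seed of the algorithm. We may assume that each query to $D_j$ is a unit vector orthogonal to the span $V_j$ of the earlier queries to $D_j$. This can only enlarge $E$. Let $E_t$ be the span after $t$ queries and answers, and put $\Omega_t=\Omega(E_t)$. The matrix $\Omega(E)$ is nondecreasing in $E$.

*Step 1: adding one direction.* Let $\bar U=\Pi_{E^\perp}U$, so that $\bar U^\top\bar U=(I+\Omega(E))^{-1}$. Write a vector $y\perp E$ as $y=\bar Ux+y_\perp$, with $y_\perp$ orthogonal to the range of $\bar U$. The Sherman–Morrison formula gives
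$$
\Omega(E+\mathbb Ry)=\Omega(E)+\frac{xx^\top}{|y_\perp|^2}. \tag{6}
$$
By Cauchy–Schwarz, every $x\in\mathbb R^k$ also satisfies
$$
xx^\top\preceq|\bar Ux|^2\,(I+\Omega(E)). \tag{7}
$$
In each use of (6) below, $y_\perp\ne0$ almost surely, so $\Omega_t$ stays finite.

*Step 2: the law of an answer.* For a subspace $V$, define
$$
\Lambda(V)=(\beta^{-1}I-\Gamma(V))^{-1},\qquad\Sigma_V=\Pi_{V^\perp}\big(I-U\Lambda(V)U^\top\big)\Pi_{V^\perp}.
$$
By the Woodbury identity, $\Sigma_V$ is the Schur complement of $\Sigma$ with respect to $V$.

Apply (F4) inductively. Given $U$ and the past, each $mD_j$ is the sum of a known matrix with range in $E_{t-1}$ and a remainder with law $\mathcal W((m-\dim V_j)_+,\Sigma_{V_j})$. The remainders are independent.

Let the $t$th query be $(j,v)$. Put $V=V_j$, $V^+=V+\mathbb Rv$, $a=U^\top v$, and
$$
s^2=v^\top\Sigma_Vv=1-a^\top\Lambda(V)a,\qquad b_t=\frac{\Lambda(V)a}{\beta s}.
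$$
If $r=m-\dim V\le0$, the answer already lies in $E_{t-1}$. Otherwise the answer is equivalent to the vector
$$
h=\chi_t\Sigma_Vv/s+g_t,\qquad\chi_t^2\sim\chi_r^2,\quad g_t\sim\mathcal N(0,\Sigma_{V^+}),
$$
and $E_t=E_{t-1}+\mathbb Rv+\mathbb Rh$.

Take $E=E_{t-1}+\mathbb Rv$ in Step 1. Then $\Pi_{E^\perp}\Sigma_Vv/s=-\beta\bar Ub_t$. Decompose $\Pi_{E^\perp}g_t=\bar U\xi_t+g_t^\perp$. By (6), the answer increases $\Omega$ by exactly
$$
\frac{(\chi_t\beta b_t-\xi_t)(\chi_t\beta b_t-\xi_t)^\top}{|g_t^\perp|^2}. \tag{8}
$$
Here $g_t^\perp$ is a standard Gaussian vector in dimension at least $d-2T-k$. Moreover $\mathbb E|\bar U\xi_t|^2\le k$, because $\Sigma_{V^+}\preceq I$.

The Sherman–Morrison formula also gives $\Lambda(V^+)-\Lambda(V)=\beta^2b_tb_t^\top$. The sum over all queries to batch $j$ up to time $t$ therefore telescopes:
$$
\sum_{t'\le t,\ j_{t'}=j}b_{t'}b_{t'}^\top=\Gamma(V_j)\big(I-\beta\Gamma(V_j)\big)^{-1}\preceq\Omega(V_j)\preceq\Omega_t. \tag{9}
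$$

*Step 3: the query vector itself.* Given $U$ and the past, the density of $h$ on $V^\perp$ is that of $\mathcal N(0,\Sigma_V)$ multiplied by a constant times $(v^\top h/s)^{r-1}\mathbf 1_{v^\top h>0}$. It depends on $U$ only through $\Pi_{V^+}U$ and $U^\top h$. The likelihood of the first $t-1$ answers thus depends only on $\Pi_{E_{t-1}}U$.

Consequently, the posterior of $U$ is invariant under rotations that fix $E_{t-1}$ pointwise. The range of $\Pi_{E_{t-1}^\perp}U$ is then a uniformly random $k$-dimensional subspace of $E_{t-1}^\perp$.

Let $\pi_t$ be the squared cosine between this range and $\Pi_{E_{t-1}^\perp}v$, with $\pi_t=0$ if $v\in E_{t-1}$. Then $\mathbb E\pi_t\le k/(d-2T)\le2k/d$. By (6) and (7), adding $v$ to $E_{t-1}$ increases $\Omega$ by at most
$$
\frac{\pi_t}{1-\pi_t}(I+\Omega_{t-1}). \tag{10}
$$

*Step 4: the share of each batch.* By chi-square tail bounds, Markov's inequality and (5), the following hold together with probability at least $0.9$:
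$$
\chi_t^2\le\ell m\ \text{ and }\ |g_t^\perp|^2\ge d/\ell\ \text{ for all }t,\qquad\sum_t|\bar U\xi_t|^2\le100Tk,\qquad\sum_t\pi_t\le\frac{200Tk}d\le\frac12.
$$
We work on this event. We have $\beta^2m/d=\ell^2/N$, and
$$(x-y)(x-y)^\top\preceq(1+\alpha)xx^\top+(1+1/\alpha)yy^\top.$$
So (8) is at most $\frac{\ell^5}Nb_tb_t^\top+\frac2{\alpha d}\xi_t\xi_t^\top$. Summing this and (10), and using (7), gives
$$
\Omega_t\preceq\frac{\ell^5}N\sum_{t'\le t}b_{t'}b_{t'}^\top+\frac{300Tk}{\alpha d}(I+\Omega_t). \tag{11}
$$

Put $\zeta=\sqrt{N/d}$. By (5) and the bound on $T$, we have $300Tk/(\alpha d)\le\alpha\zeta/2$. At time $t$, define
$$
\Xi_j=\frac\zeta NI+\frac{\ell^5}N\sum_{t'\le t,\ j_{t'}=j}b_{t'}b_{t'}^\top,\qquad\Xi=\sum_j\Xi_j.
$$
Inequality (11) gives $\zeta I+\Omega_t\preceq\Xi+\frac\alpha2(\zeta I+\Omega_t)$, and so $\zeta I+\Omega_t\preceq\ell\,\Xi$. Together with (9), this yields
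$$
\Xi_j\preceq\frac{\ell^5}N(\zeta I+\Omega_t)\preceq\frac{\ell^6}N\Xi\preceq\frac{1+7\alpha}N\Xi.
$$
Lemma 4 with $\delta=7\alpha$ now gives
$$\log\det(I+\Omega_T/\zeta)\le k\log\ell+7\alpha(k+10T/N)\le 8\alpha(k+10T/N).\qquad∎$$

## Appendix B: Proof of Theorem 1

In this appendix, all norms, adjoints and projectors refer to the $B$-inner product. Let
$$\eta=\frac{\epsilon\Delta\rho^2}{20k^{5/2}},\qquad a=\frac p{\sqrt{d\tilde\kappa}},\qquad J=\Big\lceil C\log\frac1{\eta a}\Big\rceil.$$
Here $p$ is an inverse polynomial in the parameters, small enough for a union bound over all the events below. We use the same $p$ in (F1).

*One run of step (b).* Let $\omega=\sigma^2-\|S\|$, and assume the hypotheses of Lemma 2. Since $I\preceq B\preceq\tilde\kappa I$, the starting vector $v$ has overlap at least $a$ with a top eigenvector of $S$, except with probability $p$.

Call Lemma 2 with an inverse polynomial $\delta$. The norms of $H(\sigma)$ and $\sigma\mathcal B$ differ by a factor $O(\Delta^{-1/2})$. By (4) and Markov's inequality, each application of the resolvent then has relative error at most $\eta a/(2J)$, except with probability $p$. Hence
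$$
\|\tilde v-(\sigma^2I-S)^{-J}v\|\le\eta a\,\omega^{-J}. \tag{12}
$$
It follows that $\frac a2\omega^{-J}\le\|\tilde v\|\le2\omega^{-J}$. By the choice of $J$, this gives $\omega/2\le\hat\omega\le\omega$.

*The shift search.* Fewer than $k$ vectors have been deflated, so $\rho^2\le\lambda_k^2\le\|S\|\le1$. Initially $\omega\ge\sigma^2/2$.

An update happens only if $\omega>\Delta\sigma^2/16$, and it multiplies $\omega$ by a factor in $[1/2,3/4]$. So $\omega\ge\Delta\sigma^2/32$ throughout, and Lemma 2 always applies. The search stops after $O(\log(2/(\rho\Delta)))$ updates, with $\omega\le\Delta\sigma^2/8\le\Delta\|S\|/7$.

At the final shift, eigenvalues of $S$ that are at most $(1-\Delta/2)\|S\|$ give resolvent eigenvalues at most $1/(2\omega)$. The map $\Pi$ commutes with $S$ and removes only null vectors of $S$. By (12), the appended unit vector therefore has a component of norm at most $4\eta$ in these eigenspaces.

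*Deflation.* Let $S_s$ be the operator $S$ after $s$ vectors have been found, and let $w=w_{s+1}$ be the next vector. Then $S_{s+1}=(I-ww^*)S_s(I-ww^*)$. Let $P_s$ be the spectral projector of $S_s$ onto $[0,t_s]$, where
$$t_s=\Big(1-\Delta+\frac{s\Delta}{2k}\Big)\lambda_k^2.$$
The projector $P_0$ has kernel $U_*$. Since $t_s\le(1-\Delta/2)\|S_s\|$ for $s<k$, we have $\|P_sw\|\le4\eta$. Hence $\|(S_{s+1}-S_s)P_s\|\le8\eta$.

The operator $X=(I-P_{s+1})P_s$ satisfies
$$
S_{s+1}X-XS_s=(I-P_{s+1})(S_{s+1}-S_s)P_s,\qquad\|S_{s+1}X\|\ge t_{s+1}\|X\|,\qquad\|XS_s\|\le t_s\|X\|.
$$
Therefore $\|X\|\le16k\eta/(\Delta\rho^2)$. These errors add up, because
$$\|(I-P_{s+1})P_0\|\le\|X\|+\|(I-P_s)P_0\|.$$
It follows that
$$\|P_0w_{s+1}\|\le4\eta+\|(I-P_s)P_0\|\le\frac{20k^2\eta}{\Delta\rho^2}=\frac\epsilon{\sqrt k}.$$
The columns of $W$ are orthonormal, so $\sin\theta(W,U_*)\le\epsilon$.

The algorithm makes $\tilde O(k)$ calls to Lemma 2 and $\tilde O(k)$ further products with $B$. This gives the stated cost. ∎

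## Appendix C: Proof of Theorem 2

### C.1 Finding the outliers of $D$

Assume (5), and let $U_*$ be the eigenspace of the $k$ smallest eigenvalues of $D$. Angles in this subsection are Euclidean. Suppose an algorithm finds $W$ with $\sin\theta(W,U_*)\le1/2$ with probability at least $1/2$. We claim that it needs more than
$$
T_0=10^{-3}\,kN\alpha^{-1}\log(d/N) \tag{13}
$$
products $D_jv$.

Suppose it uses at most $T_0$. Extend it by applying to $W$ a Chebyshev polynomial in $D$ for the interval $[y_+,1+4\psi]$. This interval has length at most $7\psi$, and $y_+-y_-=3\psi\alpha^2/8$. If the algorithm succeeds and the event of Lemma 3 holds, a degree of $O(\alpha^{-1}\log(1/\alpha))$ gives a subspace $W'$ with
$$\tan\theta(W',U_*)\le\alpha^2/200.$$
For large $C_0$, the extension costs at most $T_0$ more products. The span $E$ of all queries and answers contains $W'$.

Next we relate $U_*$ to $U$. Let $w\in U_*$ be a unit vector, $w'=w-UU^\top w$ and $F=D-y_+I$. By Lemma 3, $\|F\|\le7\psi$, $w'^\top Fw'\ge0$ and $w^\top Fw\le-3\psi\alpha^2/8$. The two quadratic forms differ by at most $2\|F\|\,|U^\top w|$, so $|U^\top w|\ge\alpha^2/40$.

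Every unit vector $w\in W'$ therefore has $|U^\top w|\ge\alpha^2/100$. Since $\dim W'=k$, we get $\Omega(E)\succeq\Gamma(E)\succeq10^{-4}\alpha^4I$.

With probability at least $0.3$, this bound holds together with the conclusion of Lemma 5 for $T\le2T_0$. By (5), we would then have
$$
\tfrac14k\log(d/N)\le8\alpha k+0.16\,k\log(d/N),
$$
which is false. This proves the claim.

### C.2 Part 1

We turn $D_1,\dots,D_N$ into an instance that is admissible on the event of Lemma 3. In each construction, $B$ is a nondecreasing function of $D$, and $B^{-1}A$ is a positive decreasing function of $D$.

The top generalized eigenspace is then the space $U_*$ of C.1. The Euclidean angle to $U_*$ is at most the $B$-angle, because $B$ has its smallest eigenvalues there. An algorithm as in the theorem succeeds with probability at least $0.9\cdot2/3>1/2$, so (13) applies.

*Case $Q_2\ge Q/6$.* Take $N=n$ and $m=\lceil4d/\tau\rceil$. Then $\tau/(8n)\le\psi^2\le\tau/(4n)\le1/4$ and $\|D_i\|\le8+\tau/2$. Set
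$$
B_i=\begin{cases}I+D_i,&\tau\ge18,\\I,&\tau<18,\end{cases}\qquad A_i=\Big(\rho+\frac\psi{16}\Big)B_i+\frac{I-D_i}{64}.
$$
In both cases $I\preceq B_i\preceq\tau I$ and $\pm(I-D_i)\preceq16B_i$. The matrix inequalities of Definition 1 follow.

Since $\|D-I\|\le4\psi$, all generalized eigenvalues lie in $[\rho,\rho+\psi/8]$. They are the images of the eigenvalues of $D$ under a function with slope at most $-c$ on $[0,3]$. The relative gap is thus at least $c\psi\alpha^2/(\rho+\psi)$.

The choice $\alpha^2=C\Delta(1+\rho/\psi)$ makes the instance admissible and gives $N/\alpha=\Theta(Q_2)$.

*Case $Q_2<Q/6$.* Since $Q\ge C_0n$, we have $Q_1>Q/3>2Q_2\ge2/\sqrt\Delta$. In particular $\tilde\kappa>2$. Take
$$
N=\max\{2,\lfloor\tau/2\rfloor\},\qquad\mu=\frac{12N}{\tilde\kappa-1},\qquad\alpha^2=25\mu\Delta,\qquad m=\Big\lfloor\frac{\ell^2d}N\Big\rfloor+1.
$$
Then $1-2\alpha\le\psi<1/\ell$ and $\|D_j\|\le6N$.

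If $\tau\ge4$, split the $n$ indices into $N$ groups of sizes $n_j\ge n/(2N)$, and put $D_i'=\frac n{Nn_j}D_j$ for $i$ in group $j$. If $\tau<4$, put $D_i'=D$, so that one query costs two products. In both cases the $D_i'$ average to $D$, with $D_i'\preceq\tau D$ and $\|D_i'\|\le12N$. Set
$$
B_i=I+D_i'/\mu,\qquad A_i=(B_i+I)/2.
$$
The matrix inequalities of Definition 1 hold.

An eigenvalue $y$ of $D$ gives the generalized eigenvalue $\frac12+\frac\mu{2(\mu+y)}\in[\frac12,1]$. We have $0\le y_-<y_+\le4\alpha^2\le\mu$, so the gap is at least $(y_+-y_-)/(8\mu)\ge\Delta$. The instance is admissible, and $N/\alpha=\Theta(Q_1)$.

*Conclusion.* In both cases $\alpha=\Theta(N/Q)\le C/C_0$, so $\alpha\le1/100$ for large $C_0$. Also $\alpha^2\ge\tau\Delta/\tilde\kappa$ and $N\le n$, so the assumption on $d$ implies (5). Now (13) gives $T\ge ckQ\log(d/n)$.

### C.3 Part 2

By part 1, it suffices to show $T\ge nk/2$. Let $G_1,\dots,G_n$ be independent $k\times k$ matrices from the Gaussian orthogonal ensemble, with diagonal variance $s^2$, where $s=1/(10k\sqrt n)$. Let $G$ be their average. Take $B_i=I$ and
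$$
A_i=\frac14\begin{bmatrix}2I&G_i\\G_i&0\end{bmatrix},
$$
padded with zeros to dimension $d$.

With probability at least $0.99$, all $\|G_i\|\le1$. The eigenvalues of the displayed block of $A$ are $\frac14(1\pm\sqrt{1+g^2})$, where $g$ ranges over the eigenvalues of $G$, so the instance is then admissible.

The projector onto $U_*$ has off-diagonal block $\frac12\varphi(G)$, where $\varphi(g)=g/\sqrt{1+g^2}$. Since $\varphi'\ge1/3$ on $[-1,1]$, any two symmetric contractions satisfy
$$\|\varphi(G)-\varphi(G')\|_F\ge\tfrac13\|G-G'\|_F.$$

A query reveals the product of one $G_i$ with two vectors. If $T<nk/2$, some $G_i$ has been multiplied by fewer than $k$ vectors. Choose a unit vector $v$ orthogonal to them. Given the transcript, $\xi=v^\top G_iv$ has law $\mathcal N(0,s^2)$ and is independent of the remaining coordinates of the input.

Fix the transcript and those remaining coordinates, which fixes the output. Consider the values of $\xi$ for which all $\|G_j\|\le1$ and the output is an $\epsilon$-solution. By the last inequality, they lie in an interval of length $12n\sqrt k\,\epsilon$. The success probability is thus at most
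$$0.01+120(nk)^{3/2}d^{-2}<1/2,$$
a contradiction. ∎

## Appendix D: Proof of Theorem 3

*Splitting.* Suppose we know estimates $\hat l_i$ within a constant factor of $l_i$. Let $\hat d=1+\frac1n\sum_i\hat l_i$, $n_i=\lceil(1+\hat l_i)/\hat d\rceil$ and $n'=\sum_in_i\le2n$. Replace component $i$ by $n_i$ copies of $\frac{n'}{nn_i}(A_i,B_i)$.

This leaves $A$ and $B$ unchanged and at most doubles $\tilde\kappa$. Since $B_i\preceq(1+l_i)B$, the new coherence is $O(\bar d)$. A query costs $O(d)$ operations. Theorem 1, with $2k$ in place of $k$, then gives the stated running time.

*Estimating the scores.* We use the ridge homotopy of [13] and the random projections of [18], in the manner of [1]. Let $l_i(t)\le l_i$ be the scores computed with $B+tI$ in place of $B$. Then $l_i(\tilde\kappa)$ is within a factor two of $(|x_i|^2+|y_i|^2)/\tilde\kappa$. Halving $t$ changes each score by at most a factor two. For $t\le1$, the score $l_i(t)$ is within a factor two of $l_i$.

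It therefore suffices to refresh the estimates after each of $O(\log\tilde\kappa)$ halvings. The current estimates split $B+tI$ into components of coherence $O(\bar d)$. By (F1), the inner level of Appendix A.2, and Lemma 1 with $K=2$, we obtain a solver for $B+tI$ that uses $\tilde O(n+\sqrt{\bar d\tilde\kappa})$ queries.

Draw $g\sim\mathcal N(0,B+tI)$ in one pass over the data, and let $(z_1,z_2)=(B+tI)^{-1}g$. Then $(x_i^\top z_1)^2+(y_i^\top z_2)^2$ is a sum of two squared Gaussians with mean $l_i(t)$. Averaging $\tilde O(1)$ independent copies estimates all scores within a factor two, with high probability.

A solver error $e$ changes the vector $(x_i^\top z_1,y_i^\top z_2)$ by at most $\sqrt{l_i(t)}\,\|e\|_{B+tI}$, so inverse polynomial accuracy is enough. The total cost of this phase is $\tilde O(d(n+\sqrt{\bar d\tilde\kappa}))$.

*Separating the views.* Run Algorithm 1 to accuracy $\epsilon/2$. Let $W_1$ consist of the first $d_1$ rows of its $B$-orthonormal output. In whitened coordinates, the exact projector is block diagonal. Hence $\Sigma_{11}^{1/2}W_1W_1^\top\Sigma_{11}^{1/2}$ is within $\epsilon/2$ of the projector onto the whitened canonical subspace of the first view.

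Let $O$ hold the top $k$ eigenvectors of the $2k\times2k$ matrix $W_1^\top\Sigma_{11}W_1$. By the Davis–Kahan theorem, the range of $W_1O$ has $\sin\theta\le\epsilon$ to that canonical subspace in the $\Sigma_{11}$-inner product. The second view is treated in the same way. This step costs $\tilde O(ndk+dk^2)$ operations. ∎
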